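# A short proof of local superlinear convergence of the quasi-Newton sSQP method

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández's theorem states that the stabilized Sequential Quadratic Programming method, with secant updates defined by a Bregman distance, converges superlinearly when the initial point and matrix are near a solution satisfying the second-order condition and its Jacobian. No constraint qualification is required. The derivatives must be Lipschitz at the solution, the Jacobian must be interior to the domain of the Bregman function, and the stabilization parameter, which also bounds the steps up to a constant, must be comparable to the distance to the solution set. We give a short proof of the whole theorem, including the solvability of the subproblems. It uses only Hoffman's lemma, Brouwer's theorem and elementary convexity. One polyhedral estimate yields both the error bound and the step bound, and one telescoping inequality controls the matrices.

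**Keywords** Stabilized sequential quadratic programming · Quasi-Newton methods · Bregman distance · Hoffman's lemma · Superlinear convergence

**Mathematics Subject Classification** 65K05 · 90C30 · 90C53

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ be smooth, and let $D=\{x\mid g(x)\le0\}$. The variational problem with these data asks for $x\in D$ such that $\langle F(x),d\rangle\ge0$ for every direction $d$ tangent to $D$ at $x$. It covers variational inequalities, when $D$ is convex, and the first-order conditions for minimizing $f$ over $D$, when $F=f'$. Its Karush–Kuhn–Tucker (KKT) system is

$$\Psi(x,\mu):=F(x)+g'(x)^\top\mu=0,\qquad 0\le\mu\perp g(x)\le0. \tag{1}$$

Wright [17] proposed the stabilized Sequential Quadratic Programming (sSQP) method for optimization problems with nonunique multipliers. Hager [8] removed the constraint qualification under a strong second-order condition, and Fischer [6] placed the method in a general framework for nonisolated solutions. Fernández and Solodov [5] extended it to (1) and showed that the ordinary second-order condition suffices. For equality constraints, this condition can be weakened further [13].

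Fernández [4] replaced the Jacobian $\Psi'_x$ by a secant approximation, updated by minimizing a Bregman distance. His main theorem [4, Lemma 1 and Theorem 2] states that the method is still locally well defined and superlinearly convergent under the second-order condition. The other hypotheses, on the smoothness, the stabilization parameter and the Bregman function, are recalled in Sects. 2 and 4.1.

We know of no other proof of that theorem. The one in [4] rests on a calmness theorem for KKT systems [5, 9], on three solvability results whose proofs are adapted from [5], and on the theory of Bregman/Legendre functions [1]. Two recent papers revisit the subproblems for optimization with exact Hessians. Hang and Sarabi [10] extend the results of [5] to composite problems. Wu, Wang and Hu [18, Proposition 2.1] bound the steps that stay near the solution under a primal error bound, and refer to [5] for their existence when inequalities are present.

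We prove Fernández's theorem without using any of these results. The proof is short for three reasons.

1. Hoffman's lemma, applied on one piece of the complementarity set, gives a nearby multiplier that is also *complementary to the given constraint value*. Nearness gives the error bound. Complementarity gives the step bound, by a single inner product.
2. Once the dual variable is eliminated, the reduced subproblem is a coercive equation, so Brouwer's theorem solves it.
3. Each matrix is compared with the mean Jacobian of the preceding step. The resulting inequality telescopes, and it needs no Lipschitz gradient of the Bregman function.

Several ingredients are borrowed. Applying Hoffman's lemma piece by piece is Robinson's argument for polyhedral multifunctions [15]. The reduced subproblem comes from [5, 8, 17]. Eliminating the dual variable is the augmented Lagrangian view of sSQP [8, 10], and the coercivity argument is that of the Finsler–Debreu lemma [3]. Summing a geometric series to keep the iterates near the solution follows [6]. Mean Jacobians and the Pythagorean identity are used as in [4], which builds on [2, 7]. Measuring a moving target by its path length is familiar in online learning [11]; see [14] for dynamic regret in quasi-Newton methods.

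Section 2 describes the iteration. Section 3 proves the error bound and the solvability of the subproblems. Section 4 treats the matrices and proves the theorem. Section 5 recovers the known primal rate, and Sect. 6 contains closing remarks.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for inner products and their norms, which are Euclidean on vectors, and $\Pi_K$ for the projection onto a closed convex set $K$. The notation $a=O(b)$ means $\|a\|\le Cb$, with $C$ independent of the points, matrices and iteration indices under consideration. We write $a_k=o(b_k)$ if $\|a_k\|\le\varepsilon_kb_k$ with $\varepsilon_k\to0$, so our rate statements include finite termination.

## 2 The quasi-Newton iteration

Let $\Sigma$ be the solution set of (1). Given $w=(x,\mu)$, a matrix $M$ and a stabilization parameter $\sigma(w)\ge0$, the subproblem is to find $z=(y,\nu)$ such that

$$\begin{aligned}
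&F(x)+M(y-x)+g'(x)^\top\nu=0,\\
&0\le\nu\perp\xi\le0,\qquad \xi:=g(x)+g'(x)(y-x)-\sigma(w)(\nu-\mu).
\end{aligned}\tag{2}$$

For $c>0$, put

$$\mathcal S_{c,\sigma}(w,M)=\{z\mid z\text{ solves (2) and }\|z-w\|\le c\,\sigma(w)\}.$$

The method chooses any $w^{k+1}\in\mathcal S_{c,\sigma}(w^k,M_k)$ and then updates $M_k$ as described in Sect. 4.1.

Fix $\bar w=(\bar x,\bar\mu)\in\Sigma$. Write $\bar A=\Psi'_x(\bar w)$, $\bar J=g'(\bar x)$ and

$$\mathcal I=\{i\mid g_i(\bar x)=0\},\qquad \mathcal I_+=\{i\in\mathcal I\mid\bar\mu_i>0\},\qquad \mathcal I_0=\mathcal I\setminus\mathcal I_+.$$

The following hypotheses of [4] are assumed throughout.

**(A1)** $F$ and $g'$ are differentiable near $\bar x$, and $\|F'(x)-F'(\bar x)\|+\|g''(x)-g''(\bar x)\|=O(\|x-\bar x\|)$ there.

**(A2)** The second-order condition (SOC) holds at $\bar w$. That is, $\langle\Psi'_x(\bar w)u,u\rangle>0$ for all nonzero $u$ in the critical cone

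$$\mathcal C=\{u\mid\langle F(\bar x),u\rangle=0,\ \langle g_i'(\bar x),u\rangle\le0\ \ \forall i\in\mathcal I\}.$$

**(A3)** There are $\beta_2\ge\beta_1>0$ such that $\beta_1\operatorname{dist}(w,\Sigma)\le\sigma(w)\le\beta_2\operatorname{dist}(w,\Sigma)$ for $w$ near $\bar w$.

By (A1), $F$ and $g'$ are Lipschitz near $\bar x$, so the integral mean value formula applies to them. Moreover, for $(y,\nu)$ near $\bar w$,

$$\Psi'_x(y,\nu)-\Psi'_x(\bar x,\mu)=O(\|y-\bar x\|+\|\nu-\mu\|). \tag{3}$$

We use two classical results.

**Hoffman's lemma** [12]. *If $P$ is a polyhedron and $R$ is an affine map with a zero in $P$, then there is $\kappa$ such that $\operatorname{dist}(p,P\cap R^{-1}(0))\le\kappa\|R(p)\|$ for all $p\in P$.*

**Brouwer's theorem.** *If $T:\mathbb R^n\to\mathbb R^n$ is continuous and $\langle T(d),d\rangle>0$ on a sphere $\|d\|=s>0$, then $T$ has a zero.* Otherwise $d\mapsto-sT(d)/\|T(d)\|$ would map the ball continuously into itself without a fixed point.

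## 3 Solvability of subproblems

We first drop the sign conditions that hold strictly at the solution. Let $\mathcal G$ be the set of pairs $(\nu,\xi)\in\mathbb R^m\times\mathbb R^m$ such that

$$\xi_i=0\ \ (i\in\mathcal I_+),\qquad 0\le\nu_i\perp\xi_i\le0\ \ (i\in\mathcal I_0),\qquad \nu_i=0\ \ (i\notin\mathcal I).$$

Since $\bar\mu_i>0$ on $\mathcal I_+$ and $g_i(\bar x)<0$ outside $\mathcal I$,

$$(\nu,\xi)\in\mathcal G\iff0\le\nu\perp\xi\le0,\qquad\text{for }(\nu,\xi)\text{ near }(\bar\mu,g(\bar x)). \tag{4}$$

The set $\mathcal G$ consists of the orthogonal pairs in $K\times K^\circ$, where

$$K=\{\nu\mid\nu_{\mathcal I_0}\ge0,\ \nu_i=0\ \forall i\notin\mathcal I\},\qquad K^\circ=\{\xi\mid\xi_{\mathcal I_+}=0,\ \xi_{\mathcal I_0}\le0\}$$

are mutually polar cones. The vector $g(\bar x)$ is orthogonal to $K$. Since $F(\bar x)=-\bar J^\top\bar\mu$, we have $\mathcal C=\{u\mid\bar Ju\in K^\circ\}$. Define

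$$\Lambda=\{\nu\in K\mid\Psi(\bar x,\nu)=0\},\qquad \delta(w)=\operatorname{dist}(w,\{\bar x\}\times\Lambda).$$

**Lemma 1** *There is $\kappa>0$ with the following property. For all matrices $(A,J)$ near $(\bar A,\bar J)$, all $u\in\mathbb R^n$ and all $(\nu,\xi)\in\mathcal G$, there exists $\nu^*\in\Lambda$ such that $\langle\nu^*,\xi\rangle=0$ and*

$$\|u\|+\|\nu-\nu^*\|\le\kappa\big(\|\Psi(\bar x,\nu)+Au\|+\|g(\bar x)+Ju-\xi\|\big). \tag{5}$$

*Proof* It suffices to treat $(A,J)=(\bar A,\bar J)$. Indeed, a small change of the matrices changes the right-hand side by at most $\|u\|/2$, which is absorbed by doubling $\kappa$.

Choosing for each $i\in\mathcal I_0$ which of $\nu_i$ and $\xi_i$ must vanish, we write $\mathcal G$ as a finite union of polyhedra $P$. Each of them contains $(\bar\mu,g(\bar x))$, and

$$\langle\nu',\xi''\rangle=0\qquad\text{whenever }(\nu',\xi'),(\nu'',\xi'')\in P. \tag{6}$$

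Take a piece $P$ containing $(\nu,\xi)$ and consider the linear system

$$\Psi(\bar x,\nu^*)+\bar Au^*=0,\qquad g(\bar x)+\bar Ju^*-\xi^*=0,\qquad(\nu^*,\xi^*)\in P$$

in the unknowns $(u^*,\nu^*,\xi^*)$. One solution is $(0,\bar\mu,g(\bar x))$. For any solution, $\bar Ju^*=\xi^*-g(\bar x)\in K^\circ$, so $u^*\in\mathcal C$. Also $\bar Au^*=-\bar J^\top(\nu^*-\bar\mu)$, so by (6),

$$\langle\bar Au^*,u^*\rangle=-\langle\nu^*-\bar\mu,\ \xi^*-g(\bar x)\rangle=0.$$

Hence $u^*=0$ by (A2), and therefore $\nu^*\in\Lambda$.

Now take the solution nearest to $(u,\nu,\xi)$. Hoffman's lemma on $\mathbb R^n\times P$ gives (5), with one $\kappa$ for the finitely many pieces. Finally, (6) gives $\langle\nu^*,\xi\rangle=0$. $\square$

The known error bound for (1) (cf. [5, 9]) follows at once.

**Corollary 1** *For $z=(y,\nu)$ near $\bar w$ and $(\nu,\xi)\in\mathcal G$,*

$$\delta(z)=O\big(\|\Psi(z)\|+\|g(y)-\xi\|\big). \tag{7}$$

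*Near $\bar w$, the sets $\Sigma$ and $\{\bar x\}\times\Lambda$ coincide and $\delta=\operatorname{dist}(\cdot,\Sigma)$.*

*Proof* For (7), apply Lemma 1 with $u=y-\bar x$, $A=\int_0^1\Psi'_x(\bar x+tu,\nu)\,dt$ and $J=\int_0^1g'(\bar x+tu)\,dt$.

If $z\in\Sigma$ is near $\bar w$, then (4) and (7) with $\xi=g(y)$ give $\delta(z)=0$. Conversely, if $\nu\in\Lambda$ is near $\bar\mu$, then $(\nu,g(\bar x))\in\mathcal G$, so $(\bar x,\nu)\in\Sigma$ by (4). Both sets contain $\bar w$, so their distance functions agree on a smaller neighborhood. $\square$

**Proposition 1** *There is $\bar c>0$ such that $\mathcal S_{\bar c,\sigma}(w,M)\ne\emptyset$ for all $(w,M)$ near $(\bar w,\bar A)$.*

*Proof* Write $\delta=\delta(w)$, $\sigma=\sigma(w)$ and $J=g'(x)$. If $\delta=0$, then $w\in\Sigma$ and we take $z=w$. So assume $\delta>0$. Then $\sigma\ge\beta_1\delta>0$.

*Step 1: we solve (2) with its complementarity condition replaced by $(\nu,\xi)\in\mathcal G$.* For $(w,M)$ near $(\bar w,\bar A)$,

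$$q(d):=\langle Md,d\rangle+\sigma^{-1}\|\Pi_K(Jd)\|^2>0\qquad\forall d\ne0.$$

Otherwise this would fail along a sequence $(M_j,J_j,\sigma_j)\to(\bar A,\bar J,0)$ at unit vectors $d^j\to u$. In the limit, $\langle\bar Au,u\rangle\le0$ and $\Pi_K(\bar Ju)=0$. The latter means $u\in\mathcal C$, contradicting (A2).

Define the continuous maps

$$\nu(d)=\Pi_K\big(\mu+\sigma^{-1}(g(x)+Jd)\big),\qquad T(d)=F(x)+Md+J^\top\nu(d).$$

Since $\Pi_K$ is nonexpansive and positively homogeneous, $\nu(d)-\sigma^{-1}\Pi_K(Jd)$ is bounded in $d$. Since $\langle\Pi_K(Jd),Jd\rangle=\|\Pi_K(Jd)\|^2$, it follows that

$$\langle T(d),d\rangle\ge q(d)-b\|d\|$$

for some $b=b(w,M)$. The function $q$ is continuous and positively homogeneous of degree two, so the right-hand side is positive on a large sphere. By Brouwer's theorem, $T$ has a zero $d$.

Put $y=x+d$ and $\nu=\nu(d)$, and define $\xi$ as in (2). The first equation of (2) holds. Moreover $\nu=\Pi_K(\nu+\xi/\sigma)$, which says that $(\nu,\xi)\in\mathcal G$.

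*Step 2: we bound the step.* Let $u=y-\bar x$ and $\rho=\delta\,(1+\|\nu-\mu\|)$. Since $\|x-\bar x\|\le\delta$, the first equation of (2) and the definition of $\xi$ give

$$\Psi(\bar x,\nu)+Mu=\Psi(\bar x,\nu)-\Psi(x,\nu)+M(x-\bar x)=O(\rho),$$

$$g(\bar x)+Ju-\xi=\sigma(\nu-\mu)+O(\delta^2). \tag{8}$$

The right-hand side of (8) is also $O(\rho)$. Lemma 1 with $A=M$ therefore provides $\nu^*\in\Lambda$ such that

$$\langle\nu^*,\xi\rangle=0,\qquad\|u\|+\|\nu-\nu^*\|=O(\rho).$$

Let $\mu^*=\Pi_\Lambda(\mu)$ and $v=\nu^*-\mu^*$. Since $\|\mu-\mu^*\|\le\delta$, we have $\nu-\mu=v+O(\rho)$. Both $\nu^*$ and $\mu^*$ lie in $\Lambda$, and $\xi\in K^\circ$, so

$$\langle g(\bar x),v\rangle=0,\qquad\bar J^\top v=0,\qquad-\langle\xi,v\rangle=\langle\xi,\mu^*\rangle\le0.$$

Taking the inner product of (8) with $v$, we get

$$\sigma\langle\nu-\mu,v\rangle\le\langle(J-\bar J)u,v\rangle+O(\delta^2)\|v\|\le O(\delta\rho)\|v\|.$$

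Divide by $\sigma\ge\beta_1\delta$ and substitute $\nu-\mu=v+O(\rho)$. This gives $\|v\|^2\le O(\rho)\|v\|$, and hence

$$\|\nu-\mu\|=O(\rho)=O(\delta)\,(1+\|\nu-\mu\|).$$

For small $\delta$ we conclude that $\nu-\mu=O(\delta)$. Then $\rho=O(\delta)$ and $\|y-x\|\le\|u\|+\delta=O(\delta)$. Thus $z=(y,\nu)$ satisfies $\|z-w\|\le\bar c\,\sigma$, with $\bar c$ independent of $(w,M)$.

In particular, $(\nu,\xi)$ is near $(\bar\mu,g(\bar x))$ when $w$ is near $\bar w$. By (4), $z$ solves (2). $\square$

## 4 Convergence of the primal-dual sequence

Fix $c\ge\bar c$. From now on, constants and neighborhoods may depend on $c$. The next estimate gives both the linear and the superlinear rate.

**Proposition 2** *Let $(w,M)$ be near $(\bar w,\bar A)$ and let $z=(y,\nu)\in\mathcal S_{c,\sigma}(w,M)$. Put $d=y-x$ and $N=\int_0^1\Psi'_x(x+td,\nu)\,dt$. Then*

$$\|z-w\|\le c\beta_2\,\delta(w),\qquad N=\Psi'_x(\bar x,\mu)+O(\delta(w)), \tag{9}$$

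$$\delta(z)=O\big(\|(N-M)d\|+\delta(w)^2\big). \tag{10}$$

*On a sufficiently small neighborhood of $(\bar w,\bar A)$, we have $\delta(z)\le\frac12\delta(w)$.*

*Proof* The estimates (9) follow from (A3) and (3). By (2),

$$\Psi(z)=\Psi(x,\nu)+Nd=(N-M)d,\qquad g(y)-\xi=O(\delta(w)^2). \tag{11}$$

The pair $(\nu,\xi)$ is near $(\bar\mu,g(\bar x))$, so it belongs to $\mathcal G$ by (4). Now (7) gives (10). By (9) and (10),

$$\delta(z)=O\big(\|M-\bar A\|+\|w-\bar w\|\big)\,\delta(w),$$

which proves the last assertion. $\square$

### 4.1 Updating the matrices

Let $\mathcal X\subseteq\mathbb R^{n\times n}$ be a subspace, equipped with an inner product, that contains $\Psi'_x(w)$ for all $w$ near $\bar w$. Our last hypothesis is the following.

**(A4)** The function $\varphi:\mathcal X\to(-\infty,+\infty]$ is convex. It is differentiable and strictly convex on $\operatorname{int}(\operatorname{dom}\varphi)$, and $\bar A\in\operatorname{int}(\operatorname{dom}\varphi)$.

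In [4], $\varphi$ is a Bregman/Legendre function with $\bar A\in\operatorname{int}(\operatorname{dom}\varphi)$. Such a function satisfies (A4) by definition.

The Bregman distance is $D_\varphi(X,Y)=\varphi(X)-\varphi(Y)-\langle\varphi'(Y),X-Y\rangle$. With $d^k=x^{k+1}-x^k$, the update is

$$M_{k+1}=\operatorname*{argmin}_{X\in\mathcal L_k}D_\varphi(X,M_k), \tag{12}$$

where

$$\mathcal L_k=\{X\in\mathcal X\mid Xd^k=\Psi(x^{k+1},\mu^{k+1})-\Psi(x^k,\mu^{k+1})\}. \tag{13}$$

The Broyden, PSB and BFGS updates have this form [4, Example 1]. For BFGS, $\varphi=-\log\det$, and (A4) requires $\bar A$ to be symmetric positive definite.

The next lemma concerns arbitrary affine subspaces and does not involve the sSQP iteration.

**Lemma 2** *Assume (A4). For every $r>0$ there is $\theta>0$ with the following property. Let $M_0\in\mathcal X$ and $p\in\mathbb N\cup\{\infty\}$. For $0\le j<p$, let $\mathcal L_j\subseteq\mathcal X$ be an affine subspace and let $N_j\in\mathcal L_j$. Put $N_{-1}=M_0$ and suppose that*

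$$\|M_0-\bar A\|+\sum_{0\le j<p}\|N_j-N_{j-1}\|\le\theta. \tag{14}$$

*Then (12) defines $M_{j+1}$ uniquely for every $j<p$, and $\|M_{j+1}-\bar A\|\le r$. If $p=\infty$, then $M_{j+1}-M_j\to0$ and $D_\varphi(N_\infty,M_j)$ converges, where $N_\infty=\lim N_j$.*

*Proof* Decrease $r$ so that $\Omega=\{X\in\mathcal X\mid\|X-\bar A\|\le2r\}$ lies in $\operatorname{int}(\operatorname{dom}\varphi)$. A differentiable convex function on an open convex set has a continuous gradient [16, Corollary 25.5.1]. So on $\Omega\times\Omega$, the function $D_\varphi$ is continuous, and it is Lipschitz in its first argument with constant $L=2\max_\Omega\|\varphi'\|$. It is positive off the diagonal by strict convexity. By compactness, for each $t>0$ there is $\gamma(t)>0$ such that

$$X,Y\in\Omega,\quad D_\varphi(X,Y)<\gamma(t)\quad\Longrightarrow\quad\|X-Y\|<t. \tag{15}$$

Let $\gamma=\gamma(r/2)$ and choose $0<\theta\le r/2$ with $L\theta<\gamma$. By (14), every $N_j$ is within $r/2$ of $\bar A$.

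Put $a_j=D_\varphi(N_{j-1},M_j)$ and $b_j=L\|N_j-N_{j-1}\|$. We show by induction that $\|M_j-\bar A\|\le r$ and $a_j\le\sum_{i<j}b_i$. This holds for $j=0$, since $a_0=0$. If it holds for some $j<p$, then

$$D_\varphi(N_j,M_j)\le a_j+b_j\le L\theta<\gamma.$$

The convex function $D_\varphi(\cdot,M_j)$ vanishes at $M_j$. By (15) it is at least $\gamma$ on the boundary of $\Omega$, and hence also outside $\Omega$. Its unique minimizer $M_{j+1}$ over the compact convex set $\mathcal L_j\cap\Omega$ is therefore its unique minimizer over $\mathcal L_j$.

By optimality, $\varphi'(M_{j+1})-\varphi'(M_j)$ is orthogonal to $N_j-M_{j+1}$. Expanding the definition of $D_\varphi$, we obtain

$$a_{j+1}+D_\varphi(M_{j+1},M_j)=D_\varphi(N_j,M_j)\le a_j+b_j. \tag{16}$$

Thus $a_{j+1}\le\sum_{i\le j}b_i<\gamma$. Then (15) gives $\|M_{j+1}-N_j\|<r/2$, so $\|M_{j+1}-\bar A\|\le r$. This completes the induction.

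Let $p=\infty$. By (16), the sequence $a_j-\sum_{i<j}b_i$ is nonincreasing, and it is bounded below by $-L\theta$. Hence $a_j$ converges. Then (16) gives $D_\varphi(M_{j+1},M_j)\to0$, and (15) gives $M_{j+1}-M_j\to0$. Finally, $|D_\varphi(N_\infty,M_j)-a_j|\le L\|N_\infty-N_{j-1}\|\to0$. $\square$

### 4.2 Convergence result

The following statement contains Lemma 1, Corollary 2 and Theorem 2 of [4].

**Theorem 1** *Assume (A1)–(A4), and let $\bar c$ be given by Proposition 1. For every $c\ge\bar c$ there is $\eta>0$ such that the following holds whenever $\|w^0-\bar w\|\le\eta$, $M_0\in\mathcal X$ and $\|M_0-\bar A\|\le\eta$.*

*(i) The iteration $w^{k+1}\in\mathcal S_{c,\sigma}(w^k,M_k)$ with the update (12)–(13) is well defined, whichever point $w^{k+1}$ is chosen at each step.*

*(ii) Every such sequence converges to a point $\hat w=(\bar x,\hat\mu)\in\Sigma$ satisfying SOC, and*

$$\operatorname{dist}(w^{k+1},\Sigma)=o\big(\operatorname{dist}(w^k,\Sigma)\big),\qquad\|w^{k+1}-\hat w\|=o\big(\|w^k-\hat w\|\big).$$

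*(iii) The sequence $D_\varphi(\Psi'_x(\hat w),M_k)$ converges, $M_{k+1}-M_k\to0$, and the Dennis–Moré condition $(\Psi'_x(\hat w)-M_k)d^k=o(\|d^k\|)$ holds.*

*Proof* Choose $r>0$ so that all conclusions of Corollary 1 and Propositions 1 and 2 hold when

$$\|w-\bar w\|\le r,\qquad\|M-\bar A\|\le r. \tag{17}$$

The cone $\mathcal C$ is closed and does not depend on the multiplier. So we may also assume that $\langle\Psi'_x(\bar x,\mu)u,u\rangle>0$ on $\mathcal C\setminus\{0\}$ whenever $\|\mu-\bar\mu\|\le r$. Take $\theta$ from Lemma 2 and let $\eta\le r$. Write $\delta_k=\delta(w^k)$, $N_{-1}=M_0$ and

$$N_k=\int_0^1\Psi'_x(x^k+td^k,\mu^{k+1})\,dt\in\mathcal L_k.$$

Suppose that $(w^j,M_j)$ has been generated and satisfies (17) for all $j\le k$, as is the case for $k=0$. By Proposition 1, a next iterate $w^{k+1}$ exists. For any choice of it, Proposition 2 gives $\delta_j\le2^{-j}\eta$ for $j\le k+1$. By (9),

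$$\|w^{j+1}-w^j\|\le c\beta_2\delta_j,\qquad N_j=\Psi'_x(\bar x,\mu^j)+O(\delta_j)\qquad(0\le j\le k).$$

Consequently $N_0-N_{-1}=O(\eta)$, and $N_j-N_{j-1}=O(\delta_{j-1})$ for $1\le j\le k$. Summing, we get

$$\|w^{k+1}-\bar w\|\le(1+2c\beta_2)\eta,\qquad\|M_0-\bar A\|+\sum_{j=0}^k\|N_j-N_{j-1}\|\le C\eta,$$

with $C$ independent of $k$ and $\eta$. Fix $\eta$ so that $(1+2c\beta_2)\eta\le r$ and $C\eta\le\theta$. By Lemma 2 with $p=k+1$, the matrix $M_{k+1}$ exists and $(w^{k+1},M_{k+1})$ satisfies (17). This proves (i) by induction, and shows that (14) holds with $p=\infty$.

The steps are summable and $\delta_k\to0$, so $w^k$ converges to a point $\hat w=(\bar x,\hat\mu)$ with $\hat\mu\in\Lambda$. By the choice of $r$, this point lies in $\Sigma$ and satisfies SOC. Since $\delta_{j+1}\le\delta_j/2$,

$$\delta_k\le\|w^k-\hat w\|\le c\beta_2\sum_{j\ge k}\delta_j\le2c\beta_2\delta_k. \tag{18}$$

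We have $N_k\to\Psi'_x(\hat w)$ by (9), so Lemma 2 gives the first two assertions of (iii). Both $N_k$ and $M_{k+1}$ belong to $\mathcal L_k$, and therefore

$$(N_k-M_k)d^k=(M_{k+1}-M_k)d^k=o(\|d^k\|).$$

Together with $N_k\to\Psi'_x(\hat w)$, this is the Dennis–Moré condition. Inserted in (10), with $d^k=O(\delta_k)$, it gives $\delta_{k+1}=o(\delta_k)$. Both rates in (ii) now follow from $\delta_k=\operatorname{dist}(w^k,\Sigma)$ and (18). $\square$

**Remark 1** In [4, Lemma 1], too, the constant $c$ is supplied by the solvability result. Its size matters only for the existence of steps. If $c<\bar c$, then $\mathcal S_{c,\sigma}\subseteq\mathcal S_{\bar c,\sigma}$, so (ii) and (iii) hold for every infinite sequence generated with that $c$ from sufficiently close initial data.

## 5 A comment on primal convergence

The same estimates recover the two-step rate of [4, Proposition 5].

**Corollary 2** *Under the hypotheses of Theorem 1,*

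$$\|x^{k+1}-\bar x\|=o\big(\max\{\|x^k-\bar x\|,\|x^{k-1}-\bar x\|\}\big).$$

*Proof* For $k\ge1$, the proof of Proposition 2 shows that $\mu^k\in K$, so $(\mu^k,g(\bar x))\in\mathcal G$. By (7) and (11), $\delta_k=O(\|d^{k-1}\|+\|x^k-\bar x\|)$. The claim follows from $\|x^{k+1}-\bar x\|\le\delta_{k+1}=o(\delta_k)$. $\square$

For sSQP with exact Hessians, a one-step superlinear primal rate can fail [18].

## 6 Final remarks

Theorem 1 asks slightly less than [4]. It needs neither $\mu^0\ge0$, nor essential smoothness of $\varphi$, nor conditions BL0–BL3 in the definition of a Bregman/Legendre function.

The proof also avoids inequality (41) of [4], where Lipschitz continuity of $\varphi'$ on a compact set is inferred from compactness. That property holds for the three classical updates, but not for every Bregman/Legendre function. For instance, $\varphi(X)=\sum_{i,j}|X_{ij}|^{3/2}$ is Bregman/Legendre, and its gradient is not Lipschitz near a matrix with a zero entry. Lemma 2 varies only the first argument of $D_\varphi$ in its Lipschitz estimate, for which a bound on $\varphi'$ is enough. The theorem therefore holds for the entire class for which it was stated.

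## References

1. Bauschke, H.H., Borwein, J.M.: Legendre functions and the method of random Bregman projections. J. Convex Anal. **4**, 27–67 (1997)
2. Broyden, C.G., Dennis, J.E. Jr., Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. **12**, 223–245 (1973)
3. Debreu, G.: Definite and semidefinite quadratic forms. Econometrica **20**, 295–300 (1952)
4. Fernández, D.: A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems. Math. Program. **137**, 199–223 (2013)
5. Fernández, D., Solodov, M.: Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. **125**, 47–73 (2010)
6. Fischer, A.: Local behavior of an iterative framework for generalized equations with nonisolated solutions. Math. Program. **94**, 91–124 (2002)
7. Grzegórski, S.M.: Orthogonal projections on convex sets for Newton-like methods. SIAM J. Numer. Anal. **22**, 1208–1219 (1985)
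8. Hager, W.W.: Stabilized sequential quadratic programming. Comput. Optim. Appl. **12**, 253–273 (1999)
9. Hager, W.W., Gowda, M.S.: Stability in the presence of degeneracy and error estimation. Math. Program. **85**, 181–192 (1999)
10. Hang, N.T.V., Sarabi, E.: Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741 (2026)
11. Herbster, M., Warmuth, M.K.: Tracking the best linear predictor. J. Mach. Learn. Res. **1**, 281–309 (2001)
12. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
13. Izmailov, A.F., Solodov, M.V.: Stabilized SQP revisited. Math. Program. **133**, 93–120 (2012)
14. Jiang, R., Mokhtari, A.: Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. arXiv:2306.02212 (2023)
15. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214 (1981)
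16. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
17. Wright, S.J.: Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. **11**, 253–275 (1998)
18. Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)
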